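\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Storage for Inline ZFP Compression\\ with an Arbitrary Linear Advancement Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping the state of an iteration in compressed form saves memory and bandwidth, but every recompression adds an error. For the ZFP format and a stable linear operator, the bound of Fox et al.\ grows linearly with the number of steps $T$, so offsetting it costs about $\log_2T$ extra bits per unknown. We determine the number of extra bits that is needed, up to an additive constant, for every real matrix. It is $\log_2\cW_T$ for the worst-case maximum-norm error of deterministic methods, and $\log_2\cM_T$ for the entrywise mean-square error of randomized methods, where $\cW_T$ and $\cM_T$ solve a volume problem and a determinant problem. A ZFP array with an added guard string attains both. The matching lower bounds hold for all storage formats, provided that the tolerance is small and the iteration has a forcing term that is read once and may depend on earlier outputs. For a stable normal matrix, $\cW_T$ equals the geometric mean $G$ of the lifetimes of the modes up to powers of $\ln(eG)$, and $\cM_T$ equals $\sqrt G$ up to a constant factor. Arithmetic is assumed exact, and only data carried between steps are counted. The deterministic encoder is obtained by an existence argument, and the randomized one is explicit.
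\end{abstract}

\section{Introduction}
Large simulations are often limited less by arithmetic than by the cost of holding and moving their data. One remedy is inline compression, in which the solution is kept in a lossy format, expanded for each update, and compressed again afterwards. ZFP \cite{zfp} suits this purpose because its blocks can be accessed independently. The price is a new error at every step, and the number of bits that must be kept depends on how these errors add up.

Diffenderfer et al.\ \cite{single} bounded the error of one ZFP cycle by $K\|x\|_\infty$, where $K$ is proportional to $2^{-\beta}$ and $\beta$ is the number of bit planes kept. Fox et al.\ \cite{fox} carried this bound over to iterations. For a linear advancement operator $A$ and iterates of size at most $\gamma$, their argument bounds the error of the stored state over $T$ steps by
\begin{equation}\label{eq:old}
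K\gamma\sum_{k=0}^{T-1}\|A^k\|_\infty .
\end{equation}
They state the result with the sum replaced by $LT$, where $L$ bounds the spectral norms $\|A^k\|_2$. That form needs a correction, which we discuss in Section~\ref{sec:kreiss}.

Several ways of reducing accumulation are known. Fox and Lindstrom \cite{bias} analyzed and reduced the bias of a single ZFP cycle. Stochastic rounding turns a factor $T$ into a factor of order $\sqrt T$ in many computations \cite{chm}. For the heat equation, Croci and Giles \cite{cg} showed that it gives growth of order $\Delta t^{-1/4}$ in one dimension and at most logarithmic growth in higher dimensions. One can also carry a second word for each unknown \cite{barad}. These results analyze particular formats and rounding rules. They do not say how much storage a given operator requires.

In this paper we answer that question for every real $n\times n$ matrix $A$, with no assumption of damping, sparsity or translation invariance. We define two accumulation numbers, $\cW_T(A)$ and $\cM_T(A)$. For states of size $\gamma$ and a tolerance $\eps\le\gamma/(2\max\{1,\|A\|_\infty\})$, the least storage per unknown is
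\[
\log_2\frac{\gamma\,\cW_T(A)}{\eps}+O(1)\qquad\text{or}\qquad \log_2\frac{\gamma\,\cM_T(A)}{\eps}+O(1)
\]
bits. The first formula is for deterministic methods and the worst-case maximum-norm error (Theorem~\ref{thm:W}). The second is for randomized methods and the entrywise mean-square error (Theorem~\ref{thm:M}). The number $\cW_T$ never exceeds the sum in \eqref{eq:old}, and under the hypothesis of \cite{fox} we have $\cM_T\le L\sqrt T$. For a stable normal matrix both numbers are governed by
\[
G=\prod_{i=1}^n\min\Big\{T,\frac1{1-|\lambda_i|}\Big\}^{1/n},
\]
where the $\lambda_i$ are the eigenvalues. Thus a geometric mean over all modes replaces the lifetime of the slowest mode, which controls \eqref{eq:old}. Every growth exponent between no accumulation and full accumulation is possible. In Section~\ref{sec:examples}, for instance, a standard scheme for magnetic diffusion has $\cM_T$ of order $T^{1/6}$.

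These statements have limits. Our methods add a rounding stage and a guard string to the plain ZFP cycle. We assume exact arithmetic and count only the data carried from one step to the next, not the work space or the description of the encoder. The deterministic encoder is not efficient. The randomized encoder is a triangular sweep, which is dense in general and takes linear time in the cases noted below. The upper bounds hold with or without forcing. The lower bounds require a forcing term that is read once, since otherwise a method could keep the initial value and recompute. For randomized methods they also let the forcing depend on earlier outputs.

The tools come from several sources. The closest antecedent of the determinant formula that we know is the work of Mullis and Roberts \cite{mr}, who minimized the round-off noise of digital filters over state-space realizations in a white-noise model. Triangular rounding with feedback is Babai's nearest-plane method \cite{babai}, randomized by Klein \cite{klein} and used for weight quantization in \cite{quip}. Volume and entropy arguments underlie the data-rate theorems of control theory \cite{ne}, where the scarce resource is a channel and not memory. Conditioning on all memory states is a known device in streaming lower bounds \cite{bgw}. The Gaussian estimate for an intersection of slabs follows Gluskin \cite{gluskin}, and the use of a heaviest spanning tree is borrowed from Vaidya's preconditioners \cite{support}. What is new here, to our knowledge, is the two-sided determination of the storage for each operator and its evaluation in terms of the spectrum.

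Section~\ref{sec:prelim} fixes the notation and the storage model. Section~\ref{sec:bounds} contains the main results, and Section~\ref{sec:examples} applies them to model problems.

\section{Preliminary Notation, Definitions, and Theorems}\label{sec:prelim}
The $n$ unknowns are arranged in complete ZFP blocks of $4^d$ values, with $1\le d\le4$. We write $Q=[-1,1]^n$. Sums of sets are Minkowski sums, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We use the Brunn--Minkowski inequality $\vol(X+Y)^{1/n}\ge\vol(X)^{1/n}+\vol(Y)^{1/n}$ for nonempty compact convex sets, and Minkowski's inequality $\det(X+Y)^{1/n}\ge\det(X)^{1/n}+\det(Y)^{1/n}$ for positive semidefinite matrices.

\subsection{Single Use Error Bound}
Let $C$ and $D$ be fixed-precision ZFP compression and decompression with $\beta$ bit planes. Put $\epsilon_r=2^{1-r}$.

\begin{theorem}[{\cite[Theorem 5.2]{single}}]
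If $w$ is a block of double precision numbers and $\beta\le64-2d$, then $\|DC(w)-w\|_\infty\le K_\beta\|w\|_\infty$, where
\[
K_\beta=\Big(\frac{15}4\Big)^d\Big((1+\epsilon_{53})\Big(\tfrac83\epsilon_\beta+\epsilon_{62}\big(1+\tfrac83\epsilon_\beta\big)\big(\tfrac74(2^d-1)(1+\epsilon_{62})+1\big)\Big)+\epsilon_{53}\Big).
\]
\end{theorem}

From now on we fix $\beta$ with $2d+4\le\beta\le53$ and set
\[
K=2^{2d+3-\beta}\le\tfrac12 .
\]
In this range $K_\beta\le7.5\,(15/4)^d2^{-\beta}$, so $K$ also covers the initial rounding of a real block to double precision. We take the scale $\gamma>0$ to be far from the overflow and underflow thresholds, which can be arranged by rescaling. Then
\begin{equation}\label{eq:zfp}
\|DC(w)-w\|_\infty\le K\max\{\|w\|_\infty,\gamma\}\qquad\text{whenever }\|w\|_\infty\le\gamma/K .
\end{equation}
A compressed block is self-delimiting and has at most $4^d(\beta+1)+11$ bits \cite{doc}. A compressed array therefore has at most $n(\beta+4)$ bits. Nothing else about ZFP will be used.

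\subsection{Guard Strings}
Our methods first round the state to a codebook. They then store the codeword exactly, as a ZFP array followed by a guard string that resolves what ZFP has lost.

\begin{definition}
A set $\cC\subset\R^n$ has \emph{density at most $M$ at scale $\eps$} if every closed axis-parallel box with half-widths $\rho_1,\dots,\rho_n\ge0$ contains at most $M^n\prod_i(1+2\rho_i/\eps)$ of its points.
\end{definition}

\begin{lemma}\label{lem:guard}
Let $0<\eps\le K\gamma$, and let $\cC$ have density at most $M$ at scale $\eps$. The points $q\in\cC$ have a prefix-free code, consisting of a ZFP array and a guard string, with the following properties.
\begin{enumerate}
\item[(a)] If $\|q\|_\infty\le2\gamma$, the guard string has at most $n\big(\log_2(MK\gamma/\eps)+4\big)$ bits.
\item[(b)] If $q$ is random and $\E q_i^2\le4\gamma^2$ for all $i$, the expected length of the guard string is at most $n\big(\log_2(MK\gamma/\eps)+2d+8\big)$.
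\end{enumerate}
\end{lemma}
\begin{proof}
For each block $\alpha$ put $u_\alpha=\|q_\alpha\|_\infty/\gamma$. Compress $q_\alpha$ if $u_\alpha\le1/K$, and compress the zero block otherwise. Let $\tilde q$ be the decompressed array, and let $r_\alpha=\lceil\|q_\alpha-\tilde q_\alpha\|_\infty/(K\gamma)\rceil$. The guard string lists the $r_\alpha$ in unary. It then gives the lexicographic rank of $q$ among the codewords in the box with center $\tilde q$ and half-width $r_\alpha K\gamma$ on block $\alpha$. The number of these codewords is known to the decoder, so the code is prefix-free. Since $\eps\le K\gamma$, the guard string has length at most
\[
1+n\log_2\frac{MK\gamma}\eps+\sum_\alpha\big(r_\alpha+1+4^d\log_2(1+2r_\alpha)\big).
\]
In case (a), \eqref{eq:zfp} gives $r_\alpha\le2$. As $n\ge4^d\ge4$, the first and last terms together are at most $n(\frac14+\frac34+\log_25)\le4n$.

For (b), we have $r_\alpha\le\lceil\max\{1,u_\alpha\}\rceil$ if $u_\alpha\le1/K$, and $r_\alpha=\lceil u_\alpha/K\rceil\le\lceil u_\alpha^2\rceil$ otherwise. In both cases $r_\alpha\le1+u_\alpha^2$, so $\E r_\alpha\le1+4^{d+1}$. By Jensen's inequality the first and last terms have expectation at most $n\big(\frac14+\frac92+\log_2(3+8\cdot4^d)\big)\le n(2d+8)$.
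\end{proof}

\subsection{Inline Methods}
The exact iteration is
\begin{equation}\label{eq:exact}
y_t=Ay_{t-1}+b_t,\qquad 0\le t<T,\qquad y_{-1}=0 .
\end{equation}
Thus $b_0$ is the initial value, and the unforced iteration is the case $b_t=0$ for $t\ge1$.

An \emph{inline method} holds a binary string $S_t$ after step $t$ and outputs an approximation $q_t$ of $y_t$. They are given by
\[
S_t=\Phi_t(S_{t-1},b_t,R),\qquad q_t=\Psi_t(S_t,R),
\]
with $S_{-1}$ empty and $q_{-1}=0$. The maps $\Phi_t,\Psi_t$ are arbitrary Borel maps that may depend on $A,T,\eps,\gamma$, and $R$ is a random seed of unlimited size. For each $t$ and $R$, the possible strings $S_t$ form a prefix-free set. The method is \emph{deterministic} if it does not use $R$. The forcing $b_t$ may depend on $q_0,\dots,q_{t-1}$ and on randomness that is independent of $R$.

\begin{definition}
A deterministic method is \emph{worst-case accurate with $B$ bits} if, for every $t<T$, the condition $\|y_s\|_\infty\le\gamma$ for all $s\le t$ implies $\|q_t-y_t\|_\infty\le\eps$ and $|S_t|\le B$. A method is \emph{mean-square accurate with $B$ bits} if, for every $t<T$, the condition $\E y_{s,i}^2\le\gamma^2$ for all $s\le t$ and all $i$ implies $\max_i\E(q_{t,i}-y_{t,i})^2\le\eps^2$ and $\E|S_t|\le B$.
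\end{definition}

The methods that we construct keep the usual inline form. They decode $q_{t-1}$, compute $x_t=Aq_{t-1}+b_t$, round $x_t$ to a codeword $q_t$, and store $q_t$ by Lemma~\ref{lem:guard}. With $\delta_t=q_t-x_t$, their error is
\begin{equation}\label{eq:err}
q_t-y_t=\sum_{j=0}^tA^{t-j}\delta_j .
\end{equation}

\section{Error Bounds for Inline Compression}\label{sec:bounds}
Equation \eqref{eq:err} suggests making the set of possible rounding errors as large as the tolerance permits, because a larger set allows a coarser codebook.

\begin{definition}
The \emph{worst-case accumulation number} $\cW_T(A)$ is the least $r$ for which there are origin-symmetric convex bodies $P_0,\dots,P_{T-1}$ with
\begin{equation}\label{eq:W}
\vol P_j\ge2^n,\qquad \sum_{j=0}^tA^{t-j}P_j\subset rQ\quad(t<T).
\end{equation}
\end{definition}

\begin{definition}
Positive definite matrices $V_0,\dots,V_{T-1}$ are \emph{$r$-feasible}, for $r>0$, if
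\begin{equation}\label{eq:M}
\det V_j\ge1,\qquad \sum_{j=0}^t\big(A^{t-j}V_j(A^{t-j})^\top\big)_{ii}\le r^2\quad(t<T,\ 1\le i\le n).
\end{equation}
The \emph{mean-square accumulation number} $\cM_T(A)$ is the least $r$ for which such matrices exist.
\end{definition}

The terms with $j=t$ show that $P_t\subset rQ$ and $(V_t)_{ii}\le r^2$. Both minima are therefore attained, by compactness (Blaschke's selection theorem in the first case), and both are at least $1$. The second is the value of a convex optimization problem.

\subsection{Worst-Case Error for a Linear Advancement Operator}
\begin{theorem}[Optimal worst-case storage]\label{thm:W}
Let $A\in\R^{n\times n}$, $T\ge1$ and $\cW=\cW_T(A)$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le K\gamma$. There is a deterministic method, storing a ZFP array with $\beta$ bit planes and a guard string, such that for every forcing
\[
\|q_t-y_t\|_\infty\le\eps\qquad(t<T).
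\]
When $\|y_t\|_\infty\le\gamma$, the guard string has at most $n\big(\log_2(\cW K\gamma/\eps)+4\big)$ bits. In particular, the method is worst-case accurate with $n\big(\log_2(\gamma\cW/\eps)+2d+11\big)$ bits.
\item[(b)] Let $\eps\|A\|_\infty\le\gamma/2$. Every deterministic method that is worst-case accurate with $B$ bits has
\[
B\ge n\big(\log_2(\gamma\cW/\eps)-1\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take bodies that satisfy \eqref{eq:W} with $r=\cW$, and put $P_t'=(\eps/\cW)P_t\subset\eps Q$. Let $\cC_t\subset\R^n$ be a maximal set for which the translates $c+\frac12P_t'$, $c\in\cC_t$, are pairwise disjoint. Each translate has volume at least $(\eps/\cW)^n$. If $c$ lies in a box with half-widths $\rho_i$, its translate lies in the concentric box with half-widths $\rho_i+\eps/2$. Comparing volumes shows that $\cC_t$ has density at most $\cW$ at scale $\eps$.

By maximality, every $x\in\R^n$ has a codeword $c$ with $c-x\in P_t'$. Let $q_t$ be the first such codeword for $x_t$ in a fixed enumeration. Then \eqref{eq:err} and \eqref{eq:W} give $q_t-y_t\in\eps Q$. If $\|y_t\|_\infty\le\gamma$, then $\|q_t\|_\infty\le2\gamma$ and Lemma~\ref{lem:guard}(a) applies. The ZFP array adds at most $n(\beta+4)$ bits, and $\beta+\log_2K=2d+3$.

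(b) We construct strings $s_t$, with outputs $q_t$, and sets $Z_t\subset\frac\gamma2Q$ of volume at least $\gamma^n2^{-B}$. They will have the following property. For every choice of $\zeta_j\in Z_j$, $j\le t$, the forcing
\begin{equation}\label{eq:hard}
b_j=\zeta_j-Aq_{j-1}
\end{equation}
gives $\|y_j\|_\infty\le\gamma$ and $S_j=s_j$ for all $j\le t$.

Suppose that this has been done up to $t-1$. For any $\zeta_t\in\frac\gamma2Q$, the state
\begin{equation}\label{eq:hardstate}
y_t=\zeta_t+A(y_{t-1}-q_{t-1})
\end{equation}
has norm at most $\gamma/2+\|A\|_\infty\eps\le\gamma$. Hence $S_t=\Phi_t(s_{t-1},\zeta_t-Aq_{t-1})$ has at most $B$ bits. This string depends on $\zeta_t$ alone, and by Kraft's inequality it takes at most $2^B$ values. Let $s_t$ be a value whose preimage $Z_t$ in $\frac\gamma2Q$ has the largest volume. This completes the construction.

As the $\zeta_j$ range over the $Z_j$, the vector $y_t-q_t$ ranges over a translate of $\sum_{j\le t}A^{t-j}Z_j$, and it stays in $\eps Q$. Let $Z_j^*$ be the closed convex hull of $Z_j$, and put $P_j=\frac12(Z_j^*-Z_j^*)$. Since $Q$ is closed, convex and symmetric, $\sum_{j\le t}A^{t-j}P_j\subset\eps Q$. By the Brunn--Minkowski inequality, $\vol P_j\ge\vol Z_j^*\ge\gamma^n2^{-B}$. Scaling the $P_j$ by $2^{1+B/n}/\gamma$ gives $\cW\le2^{1+B/n}\eps/\gamma$.
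\end{proof}

The choice $\eps=K\gamma$ is the most instructive. The error over all $T$ steps then obeys the same bound as a single ZFP cycle, at a cost of $\log_2\cW_T+4$ guard bits per unknown. To draw this conclusion from \eqref{eq:old}, one must add $\log_2\sum_{k<T}\|A^k\|_\infty$ bit planes. Note also that $\beta=2d+4$ gives $K=\frac12$, so part (a) is available for every $\eps\le\gamma/2$.

\subsection{Mean-Square Error for a Linear Advancement Operator}
Let $V_0,\dots,V_{T-1}$ be $r$-feasible. Factor $V_t=F_t\Lambda_tF_t^\top$, with $F_t$ unit lower triangular and $\Lambda_t$ diagonal, and define the step sizes
\[
\Delta_{t,i}=\frac{2\eps}r\sqrt{(\Lambda_t)_{ii}} .
\]
Given $x_t$, compute for $i=1,\dots,n$
\begin{equation}\label{eq:sweep}
w_{t,i}=x_{t,i}+\sum_{l<i}(F_t)_{il}v_{t,l},\qquad q_{t,i}=\operatorname{sr}(w_{t,i}),\qquad v_{t,i}=q_{t,i}-w_{t,i}.
\end{equation}
Here $\operatorname{sr}$ uses fresh randomness to round to one of the two adjacent multiples of $\Delta_{t,i}$, with probabilities that make the rounding unbiased. The vector $v_t$ is discarded at the end of the step.

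\begin{theorem}[Optimal mean-square storage]\label{thm:M}
Let $A\in\R^{n\times n}$ and $T\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le K\gamma$, and use \eqref{eq:sweep} with any $r$-feasible matrices, for example with $r=\cM_T(A)$. For every forcing, $\E(q_{t,i}-y_{t,i})^2\le\eps^2$ for all $t<T$ and all $i$. Moreover, for $0<p<1$, with probability at least $1-p$,
\begin{equation}\label{eq:tail}
\max_{t<T}\|q_t-y_t\|_\infty\le\eps\sqrt{2\ln(2nT/p)} .
\end{equation}
When $\max_i\E y_{t,i}^2\le\gamma^2$, the guard string has expected length at most $n\big(\log_2(rK\gamma/\eps)+2d+8\big)$. In particular, the method is mean-square accurate with $n\big(\log_2(\gamma r/\eps)+4d+15\big)$ bits.
\item[(b)] Let $\eps\|A\|_\infty\le\gamma/2$. Every method that is mean-square accurate with $B$ bits has
\[
B\ge n\big(\log_2(\gamma\,\cM_T(A)/\eps)-\tfrac12\big).
\]
\end{enumerate}
\end{theorem}
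\begin{proof}
(a) By \eqref{eq:sweep}, $\delta_t=F_tv_t$, so that
\[
q_{t,i}-y_{t,i}=\sum_{j\le t}\sum_l(A^{t-j}F_j)_{il}\,v_{j,l}.
\]
Given the forcing up to step $j$ and all earlier roundings, $v_{j,l}$ has mean zero and lies in an interval of length $\Delta_{j,l}$. The sum is thus a martingale with fixed coefficients, and by \eqref{eq:M}
\[
\sum_{j\le t}\sum_l(A^{t-j}F_j)_{il}^2\,\frac{\Delta_{j,l}^2}4=\frac{\eps^2}{r^2}\sum_{j\le t}\big(A^{t-j}V_j(A^{t-j})^\top\big)_{ii}\le\eps^2 .
\]
Orthogonality of the increments gives the mean-square bound. The Azuma--Hoeffding inequality gives $\Pr(|q_{t,i}-y_{t,i}|>u\eps)\le2e^{-u^2/2}$, and a union bound yields \eqref{eq:tail}.

Since $(\Lambda_t)_{ii}\le(V_t)_{ii}\le r^2$, we have $\Delta_{t,i}\le2\eps$. Since $\det\Lambda_t\ge1$, we have $\prod_i\Delta_{t,i}\ge(2\eps/r)^n$. A box with half-widths $\rho_i$ therefore contains at most
\[
\prod_i\Big(1+\frac{2\rho_i}{\Delta_{t,i}}\Big)\le\prod_i\frac{2\eps+2\rho_i}{\Delta_{t,i}}\le r^n\prod_i\Big(1+\frac{\rho_i}\eps\Big)
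\]
points of the codebook $\prod_i\Delta_{t,i}\mathbb Z$. Finally, $\E q_{t,i}^2\le(\gamma+\eps)^2\le4\gamma^2$, so Lemma~\ref{lem:guard}(b) applies.

(b) Use the forcing \eqref{eq:hard}, where the $\zeta_t$ are now independent Gaussian vectors with mean zero and covariance $\frac12\gamma^2I$, independent of $R$. By \eqref{eq:hardstate} and induction on $t$,
\[
\E y_{t,i}^2\le\tfrac12\gamma^2+\|A\|_\infty^2\eps^2\le\gamma^2 .
\]
The guarantees of the method thus hold at every step.

The string $S_t$ is a function of $(R,S_{t-1},\zeta_t)$. For fixed $R$, the event that $S_0,\dots,S_{T-1}$ take prescribed values is therefore a product set in $(\zeta_0,\dots,\zeta_{T-1})$. Consequently the $\zeta_j$ are conditionally independent given $\mathcal F=\sigma(R,S_0,\dots,S_{T-1})$, and the conditional law of $\zeta_j$ depends only on $U_j=(R,S_{j-1},S_j)$. Put $V_j=\E\Cov(\zeta_j\mid U_j)$. The vectors $y_t-q_t$ and $\sum_{j\le t}A^{t-j}\zeta_j$ differ by an $\mathcal F$-measurable vector, so
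\begin{equation}\label{eq:var}
\eps^2\ge\E\operatorname{Var}(y_{t,i}-q_{t,i}\mid\mathcal F)=\sum_{j\le t}\big(A^{t-j}V_j(A^{t-j})^\top\big)_{ii}.
\end{equation}

It remains to bound $\det V_j$ from below. We use standard facts about entropy \cite{ct}, measured in bits. The vector $\zeta_j$ is independent of $(R,S_{j-1})$, and the strings are prefix-free. Hence
\[
h(\zeta_j\mid U_j)\ge h(\zeta_j)-H(S_j\mid R)\ge\tfrac n2\log_2(\pi e\gamma^2)-B .
\]
The Gaussian law maximizes entropy for a given covariance. Applied to $\zeta_j-\E[\zeta_j\mid U_j]$, this gives $h(\zeta_j\mid U_j)\le\frac12\log_2\det(2\pi eV_j)$. Thus $(\det V_j)^{1/n}\ge\frac12\gamma^24^{-B/n}$. Dividing the $V_j$ by this number and using \eqref{eq:var}, we obtain $\cM_T(A)^2\le2\cdot4^{B/n}\eps^2/\gamma^2$.
\end{proof}

For this codebook, the rank in Lemma~\ref{lem:guard} can be written one coordinate at a time, at a cost of at most one more bit per unknown. The work of rounding is then proportional to the number of nonzero entries of $F_t$.

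\subsection{Kreiss Bounded Linear Advancement Operator}\label{sec:kreiss}
Following \cite{fox}, we call $A$ \emph{Kreiss bounded} with constant $L$ if $\|A^k\|_2\le L$ for all $k\ge0$. The theorem in \cite[Section 3.2]{fox} passes from this hypothesis to a maximum-norm bound through the inequality $\|A^k\|_\infty\le\|A^k\|_2$, which is false in general. The conclusion can fail as well. Take a block $w$ with $DC(w)\ne w$, and let the initial array consist of $n/4^d$ copies of $w$. Its compression error has Euclidean norm proportional to $\sqrt n$. If $A$ is an orthogonal matrix that maps this error to a coordinate axis, then $L=1$, and yet the maximum-norm error after one step is unbounded as $n\to\infty$.

With a suitable codebook, the spectral norm does control the maximum-norm error, with no dependence on $n$. The next lemma is the reason. It uses \v Sid\'ak's inequality \cite{sidak}: if $(\xi_l)$ is a centered Gaussian vector, then $\Pr(|\xi_l|\le a_l\text{ for all }l)\ge\prod_l\Pr(|\xi_l|\le a_l)$.

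\begin{lemma}\label{lem:slab}
Let $V_0,\dots,V_{T-1}$ be positive definite with $\det V_j\ge1$, and put $\sigma_{j,k,i}=\big(A^kV_j(A^k)^\top\big)_{ii}^{1/2}$. Then
\[
\cW_T(A)\le4\max_{t<T}\max_i\sum_{k=0}^t\sigma_{t-k,k,i}\sqrt{\ln(k+2)} .
\]
\end{lemma}
\begin{proof}
Let $P_j$ be the set of $x$ with $|(A^kx)_i|\le2\sigma_{j,k,i}\sqrt{\ln(k+2)}$ for all $k<T$ and all $i$. It is symmetric and convex, and the constraints with $k=0$ make it compact. Let $\xi$ be centered Gaussian with covariance $V_j$. A standard normal variable exceeds $u$ in modulus with probability at most $e^{-u^2/2}$. Hence
\[
\Pr(\xi\in P_j)\ge\prod_{k\ge0}\big(1-(k+2)^{-2}\big)^n=2^{-n}.
\]
The density of $\xi$ is at most $(2\pi)^{-n/2}\le2^{-n}$, so $\vol P_j\ge1$. The bodies $2P_j$ satisfy \eqref{eq:W} with the stated value of $r$.
\end{proof}

\begin{theorem}[Kreiss bounded operator]\label{thm:kreiss}
For every $A$, with $a=|\det A|^{1/n}$,
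\[
\sum_{k<T}a^k\le\cW_T\le\sum_{k<T}\|A^k\|_\infty,\qquad \sum_{k<T}a^{2k}\le\cM_T^2,\qquad \cW_T\le4\sqrt{T\ln(T+1)}\,\cM_T .
\]
If $A$ is Kreiss bounded with constant $L$, then
\[
\cM_T\le L\sqrt T,\qquad \cW_T\le4LT\sqrt{\ln(T+1)} .
\]
If $\|A\|_2\le1$, then
\begin{equation}\label{eq:contraction}
\cM_T\le\sqrt2\,(\det V)^{-1/(2n)},\qquad V:=I-AA^\top+T^{-1}I .
\end{equation}
\end{theorem}
\begin{proof}
The lower bound for $\cW_T$ is the Brunn--Minkowski inequality applied to \eqref{eq:W} with $t=T-1$. The lower bound for $\cM_T$ follows in the same way from Minkowski's inequality, because the determinant of a positive definite matrix is at most the product of its diagonal entries. The choice $P_j=Q$ gives $\cW_T\le\sum_k\|A^k\|_\infty$. The comparison of $\cW_T$ with $\cM_T$ follows from Lemma~\ref{lem:slab} and the Cauchy--Schwarz inequality. The choice $V_j=I$ gives $\cM_T\le L\sqrt T$, and with it the bound for $\cW_T$. If $\|A\|_2\le1$, then $V$ is positive definite, and telescoping gives
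\begin{equation}\label{eq:tele}
\sum_{k<T}A^kV(A^k)^\top=I-A^T(A^T)^\top+\frac1T\sum_{k<T}A^k(A^k)^\top\preceq2I .
\end{equation}
Here $A^T$ is the $T$th power of $A$. Now take $V_j=(\det V)^{-1/n}V$.
\end{proof}

For an orthogonal matrix, $\cW_T\ge T$ and $\cM_T=\sqrt T$. No deterministic method can therefore lower the factor $T$ on the whole class of Kreiss bounded operators with forcing. A gain must come from randomization or from the particular operator.

\subsection{Normal Advancement Operator}
\begin{theorem}[Geometric mean law]\label{thm:normal}
Let $A$ be normal, with eigenvalues $|\lambda_i|\le1$. Put $\tau_i=\min\{T,(1-|\lambda_i|)^{-1}\}$ and $G=(\prod_i\tau_i)^{1/n}$. Then
\[
\sqrt{G/8}\le\cM_T\le\sqrt{2G},\qquad \frac G{100\sqrt{\ln(eG)}}\le\cW_T\le100\,G\ln^{3/2}(eG).
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The eigenvalues $1-|\lambda_i|^2+1/T$ of $V$ lie between $1/\tau_i$ and $3/\tau_i$. Thus
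\begin{equation}\label{eq:Gdet}
(\det V)^{-1/n}\le G\le3(\det V)^{-1/n},
\end{equation}
and \eqref{eq:contraction} gives $\cM_T\le\sqrt{2G}$.

Next let $\eta=1/\ln(eG)\in(0,1]$. Let $Y$ be the function of $AA^\top$ that has the eigenvalues $\tau_i^{-2-2\eta}$. Then $(\det Y)^{-1/(2n)}=G^{1+\eta}\le eG$. For $k<T$ we claim that
\[
|\lambda_i|^k\tau_i^{-1-\eta}\le2(k+1)^{-1-\eta}.
\]
This is clear if $\tau_i=T$. Otherwise $|\lambda_i|=1-1/\tau_i$. With $u=k/\tau_i$, we then have $|\lambda_i|^k((k+1)/\tau_i)^{1+\eta}\le e^{-u}(1+u)^2\le2$, which proves the claim. Apply Lemma~\ref{lem:slab} with $V_j=(\det Y)^{-1/n}Y$. By normality, $\sigma_{j,k,i}\le2eG(k+1)^{-1-\eta}$. Since $\ln(k+2)\le2(k+1)^\eta/\eta$,
\[
\cW_T\le8eG\sqrt{2/\eta}\,\sum_{k\ge0}(k+1)^{-1-\eta/2}\le24\sqrt2\,e\,G\,\eta^{-3/2}\le100\,G\,\eta^{-3/2}.
\]

\emph{Lower bound for $\cM_T$.} Put $T'=\lceil T/2\rceil$ and $J=T-T'+1\ge T/2$. If $j<J$ and $k<T'$, then $j+k<T$. For $1\le\tau\le T$, Bernoulli's inequality and comparison with an integral give
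\begin{equation}\label{eq:life}
\sum_{k<T'}(1-1/\tau)^{2k}\ge\sum_{0\le k<\tau/2}(1-2k/\tau)\ge\tau/4 .
\end{equation}
Take optimal matrices $V_j$, and let $\bar V$ be the average of the first $J$ of them. By Minkowski's inequality, $\det\bar V\ge1$. Let $X=\sum_{k<T'}(A^k)^\top A^k$. Since $|\lambda_i|\ge1-1/\tau_i$, the eigenvalues of $X$ are at least $\tau_i/4$. Sum \eqref{eq:M} over $t$ and $i$, and keep only the terms with $j<J$ and $t-j<T'$. The arithmetic--geometric mean inequality then gives
\[
nT\cM_T^2\ge J\tr(\bar VX)\ge Jn(\det\bar V\det X)^{1/n}\ge nTG/8 .
\]

\emph{Lower bound for $\cW_T$.} Take optimal bodies $P_j$, and let $\bar P$ be the Minkowski average of the first $J$ of them. Then $\vol\bar P\ge2^n$. All the bodies contain the origin, so summing \eqref{eq:W} over $t$ and dropping terms as before gives
\[
\sum_{k<T'}A^k\bar P\subset2\cW_TQ .
\]
The right side lies in the Euclidean ball of radius $2\cW_T\sqrt n$.

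For an integer $s\ge0$, let $E_s$ be the real invariant subspace belonging to the eigenvalues with $2^s\le\tau_i<2^{s+1}$. We discard the trivial subspaces, and write $n_s=\dim E_s$ and $p_s=n_s/n$. The $E_s$ form an orthogonal decomposition of $\R^n$, and their projections $\Pi_s$ commute with $A$. On $E_s$ we have $|\det A|^{1/n_s}\ge1-2^{-s}$. The unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. Projecting the inclusion to $E_s$, and using the Brunn--Minkowski inequality there together with \eqref{eq:life}, we find
\[
\frac{2^s}4\vol(\Pi_s\bar P)^{1/n_s}\le2\cW_T\sqrt{2\pi e/p_s}.
\]
The body $\bar P$ lies in the product of its projections. With $\mu=\sum_sp_ss$, it follows that
\[
2\le\prod_s\vol(\Pi_s\bar P)^{1/n}\le8\sqrt{2\pi e}\;\cW_T\,2^{-\mu}\prod_sp_s^{-p_s/2}.
\]
Among laws on the nonnegative integers with mean $\mu$, the geometric law has the largest entropy. This gives $\prod_sp_s^{-p_s}\le e(1+\mu)$. Since $G/2\le2^\mu\le G$, we conclude that
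\[
\cW_T\ge\frac G{8e\sqrt{2\pi(1+\log_2G)}}\ge\frac G{100\sqrt{\ln(eG)}} .\qedhere
\]
\end{proof}

For a stable normal operator, the optimal number of extra bits per unknown is thus $\log_2G$ to leading order in the worst case, and half of that in mean square. A few slow modes, even exactly conserved ones, have little effect on $G$.

\subsection{Sparse Feedback}
The matrix $V$ in \eqref{eq:contraction} is sparse when $AA^\top$ is, so $F_t$ can be taken from an ordinary sparse Cholesky factorization. For a large class of monotone schemes one can do with much less.

\begin{theorem}\label{thm:tree}
Let $A$ be nonnegative, with all row and column sums at most $1$. Let $m$ be $n$ plus the number of pairs $i<l$ with $(AA^\top)_{il}>0$. For a suitable order of the sweep there is a constant family that is $r$-feasible with
\[
r=\sqrt{2em/n}\,(\det V)^{-1/(2n)},
\]
and whose factor $F$ has at most one off-diagonal entry, equal to $-1$, in each column. If $A$ is also normal, then $r\le4\sqrt{em/n}\,\cM_T(A)$.
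\end{theorem}
\begin{proof}
We have $\|A\|_2^2\le\|A\|_1\|A\|_\infty\le1$. The off-diagonal entries of $V$ are nonpositive, and its row sums are at least $1/T$. Form a graph with $m$ edges on the unknowns and one additional root. Join $i$ and $l$ with weight $(AA^\top)_{il}$, and join $i$ to the root with the $i$th row sum of $V$ as weight. Then $V$ is the Laplacian of this graph with the root deleted. By the matrix-tree theorem, $\det V$ is the sum, over all spanning trees, of the product of the edge weights.

There are at most $\binom mn\le(em/n)^n$ spanning trees. Choose one with the largest product, and number children before parents. Let $\omega_i$ be the weight of the edge from $i$ to its parent. Let $F$ have unit diagonal and the entry $-1$ in position $(l,i)$ whenever the unknown $l$ is the parent of $i$. The Laplacian of the tree, with the root deleted, is $V'=F\operatorname{diag}(\omega_i)F^\top$. It satisfies
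\[
V'\preceq V,\qquad \det V'=\prod_i\omega_i\ge(em/n)^{-n}\det V .
\]
By \eqref{eq:tele}, the matrices $V_j=(\det V')^{-1/n}V'$ are $r$-feasible. For normal $A$, \eqref{eq:Gdet} and Theorem~\ref{thm:normal} give $(\det V)^{-1/(2n)}\le\sqrt8\,\cM_T$.
\end{proof}

In this method each unknown passes its rounding error to one neighbor, so the sweep takes $O(n)$ operations. When $A$ is normal and $m=O(n)$, its storage is within a constant number of bits per unknown of the lower bound in Theorem~\ref{thm:M}(b).

\subsection{Lipschitz Continuous Perturbations}
Consider now $y_t=g(y_{t-1})$ with $g(x)=Ax+f(x)$. Both methods apply with $b_0=y_0$ and $b_t=f(q_{t-1})$, so that $x_t=g(q_{t-1})$.

\begin{theorem}\label{thm:lip}
Suppose that $\|f(x)-f(x')\|_\infty\le\ell\|x-x'\|_\infty$ for all $x,x'$, and let $L_\infty=\max_{k<T}\|A^k\|_\infty$. The method of Theorem~\ref{thm:W}(a) satisfies
\[
\|q_t-y_t\|_\infty\le(1+\ell L_\infty)^t\eps\qquad(t<T).
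\]
With probability at least $1-p$, the method of Theorem~\ref{thm:M}(a) satisfies the same bound with $\eps$ replaced by $\eps\sqrt{2\ln(2nT/p)}$. Whenever $\|y_t\|_\infty$ and the error are both at most $\gamma$, the guard string obeys Lemma~\ref{lem:guard}(a) with $M=\cW_T(A)$ or $M=r$, respectively.
\end{theorem}
\begin{proof}
Put $z_t=\sum_{j\le t}A^{t-j}\delta_j$. By \eqref{eq:err}, this is the error for the linear problem with forcing $b_t$, so the two theorems bound $Z=\max_{t<T}\|z_t\|_\infty$. We have
\[
q_t-y_t=z_t+\sum_{j<t}A^{t-1-j}\big(f(q_j)-f(y_j)\big).
\]
Hence $\|q_t-y_t\|_\infty\le Z+\ell L_\infty\sum_{j<t}\|q_j-y_j\|_\infty$, and induction gives $\|q_t-y_t\|_\infty\le(1+\ell L_\infty)^tZ$. The last claim holds because $\|q_t\|_\infty\le2\gamma$ in that case.
\end{proof}

For a semilinear problem with $\ell=O(\Delta t)$, $T=O(1/\Delta t)$ and $L_\infty=O(1)$, the nonlinearity costs only a constant factor. We do not improve the bound of \cite[Section 3.1]{fox} for a general operator with maximum-norm Lipschitz constant $L_l$. In the presence of forcing, no deterministic method can improve it for that whole class by more than a constant factor, since Theorem~\ref{thm:kreiss} gives $\cW_T(L_lI)=\sum_{k<T}L_l^k$.

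\section{Examples}\label{sec:examples}
We now estimate $G$ for several schemes, starting with the types of problem tested in \cite{fox}. The estimates are analytic, and we report no experiments. Factors such as $T^{1/n}$ are bounded as long as $T\le2^n$.

\subsection{Diffusion and Poisson Examples}
Let $A$ be symmetric and nonnegative, with row sums at most $1$. Suppose that the off-diagonal entries of size at least $\kappa$ form a connected graph. This covers monotone explicit diffusion schemes on arbitrary meshes with rough coefficients. It also covers the Jacobi iteration for the five-point Poisson problem, with $\kappa=\frac14$.

Two unknowns with a common neighbor in this graph satisfy $(AA^\top)_{il}\ge\kappa^2$, and such pairs connect the unknowns into at most two classes. Joining each class to the root gives a spanning tree of the graph in the proof of Theorem~\ref{thm:tree}. Hence $\det V\ge\kappa^{2n}T^{-2}$, and \eqref{eq:Gdet} yields
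\[
G\le3\kappa^{-2}T^{2/n}.
\]
Both accumulation numbers are therefore bounded in terms of $\kappa$ alone for $T\le2^n$, whatever the mesh. In contrast, the sum in \eqref{eq:old} equals $T$ when the row sums of $A$ equal $1$.

\subsection{Advection Example}
The periodic Lax--Wendroff scheme with Courant number $0<c<1$ is circulant, and $1-|\lambda_j|^2=4c^2(1-c^2)\sin^4(\pi j/n)$. Using $\tau_j\le2/(1-|\lambda_j|^2)$ for $j\ne0$ and $\prod_{j=1}^{n-1}\sin(\pi j/n)=n2^{1-n}$, we obtain
\[
G\le\frac{8\,T^{1/n}}{c^2(1-c^2)} .
\]
Here $V$ is cyclic pentadiagonal, so its Cholesky factor has $O(n)$ entries. If advection is instead discretized by central differences and the Crank--Nicolson method, then $A$ is orthogonal. In that case $\cM_T=\sqrt T$ and $T\le\cW_T\le4T\sqrt{\ln(T+1)}$.

\subsection{Magnetic Diffusion Example}
Let $A=I-\nu\operatorname{curl}^\top\operatorname{curl}$ on a periodic staggered grid with $N^3$ cells, where $0<\nu\le\frac1{12}$ and $n=3N^3$. At each discrete frequency $\xi$ the eigenvalues are $1$, once, and $1-\nu\mu(\xi)$, twice. Here $\mu(\xi)=4\sum_{l=1}^3\sin^2(\xi_l/2)$ is an eigenvalue of the grid Laplacian. By the matrix-tree theorem, the product of the nonzero $\mu(\xi)$ is at least $1$. There are $N^3+2$ eigenvalues equal to $1$, so
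\[
T^{1/3}\le G\le\nu^{-2/3}\,T^{1/3+2/n}.
\]
For fixed $\nu$ and $T\le2^n$, the optimal factor is of order $T^{1/6}$ in mean square. In the worst case it is $T^{1/3}$, up to powers of $\ln(eT)$. This scheme has an undamped mode at every frequency, and some accumulation is unavoidable. Even so, to leading order it needs only one third of the $\log_2T$ extra bits that \eqref{eq:old} calls for at best, and one sixth of them with randomization.

\section{Conclusion}
For every linear advancement operator, Theorems~\ref{thm:W} and~\ref{thm:M} determine the storage that an inline method must carry between steps, to within a constant number of bits per unknown. They hold in exact arithmetic, for small tolerances, and for the forced iteration of Section~\ref{sec:prelim}. A ZFP array with a guard string attains this storage. Theorem~\ref{thm:kreiss} bounds the two accumulation numbers for Kreiss bounded operators, and Theorem~\ref{thm:normal} evaluates them from the spectrum in the normal case. Theorem~\ref{thm:tree} gives a linear-time rounding sweep for doubly substochastic operators, and Theorem~\ref{thm:lip} extends the upper bounds to Lipschitz perturbations.

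We have not optimized the additive constants, and we have not found an efficient encoder that attains $\cW_T$. We also do not know whether the randomized lower bound persists when the forcing must be fixed in advance. Finally, our comparison concerns guaranteed storage. The effect of the rounding stage on the compression ratios that ZFP achieves for smooth data remains to be measured.

\end{document}
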